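# Optimal Projection-Free Online Learning with Memory: Tight Dynamic Regret Bounds and Applications to Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear optimization over a convex set is often much cheaper than projecting onto it. We determine the dynamic regret achievable in *Online Convex Optimization with Memory* (OCO-M) when the set is available only through a linear optimization oracle. Zhou, Xu, and Tzoumas (2023) bounded this regret by $O(\sqrt{T(1+V_T+\bar D_T+C_T)})$, where $V_T$ is the loss variation, $\bar D_T$ the gradient variation, and $C_T$ the path length of the comparators. That bound is sublinear only when all three quantities are. We give an algorithm that makes one oracle call per step, keeps a bound of the same form, and also guarantees $\tilde O(T^{3/4}(1+C_T)^{1/4})$ and $\tilde O(C_T+T^{3/4}+T^{4/5}V_T^{1/5})$. If subgradients can be evaluated outside the set, it further guarantees $\tilde O(C_T+\sqrt T+T^{2/3}V_T^{1/3})$. This dependence on $V_T$ previously took $\tilde O(T)$ calls per step, even without memory. We prove lower bounds for randomized algorithms in high dimension that match these three rates jointly in $C_T$ and $V_T$. We then apply the algorithm to the control of linear time-varying systems.

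## 1. Introduction

Online Convex Optimization (OCO) models repeated decisions against losses that are not known in advance (Hazan, 2016). At step $t=1,\dots,T$, an optimizer commits to a point $x_t$ of a convex set $\mathcal X$, and only then learns the loss it pays. Its *static regret* is its excess loss over the best fixed decision. Tasks such as controlling a dynamical system add three difficulties:

- **Challenge I: The Best Decision Moves.** The benchmark should be a sequence $v_1,\dots,v_T\in\mathcal X$.
- **Challenge II: Losses Have Memory.** The loss $f_t$ depends on the last $m+1$ decisions.
- **Challenge III: Projections Are Expensive.** The optimizer can afford only a few calls per step to a *linear optimization oracle* (LOO) for $\mathcal X$.

The first two challenges are captured by the *dynamic regret*

$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_{t-m},\dots,x_t)-\sum_{t=1}^T f_t(v_{t-m},\dots,v_t),$$

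where $x_t=v_t=0$ for $t\le0$. Write $\tilde f_t(x)=f_t(x,\dots,x)$. The *path length* and the *loss variation* are

$$C_T=\sum_{t=2}^T\|v_t-v_{t-1}\|,\qquad V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|\tilde f_t(x)-\tilde f_{t-1}(x)|.$$

For an algorithm that combines several base-learners, the *gradient variation* $\bar D_T$ is the largest value of $\sum_{t\ge2}\|\nabla\tilde f_t(z_t)-\nabla\tilde f_{t-1}(z_{t-1})\|^2$ over their trajectories $(z_t)$.

Zhou et al. (2023) were the first to treat all three challenges. Their Theorem 2 states that their algorithm Meta-OFW satisfies

$$\mathrm{Regret}_T=O\Big(\sqrt{T(1+V_T+\bar D_T+C_T)}\Big).\tag{1}$$

Persistent noise in the losses typically makes $V_T$ linear in $T$, and (1) is then vacuous. Moreover, Meta-OFW can fail on a loss that never changes. Following Nesterov (2018), take the unit disc and the loss $\max\{x^{(1)},x^{(2)}\}$, with subgradients chosen from $\{e_1,e_2\}$. Started at $0$, Meta-OFW stays in $\mathrm{conv}\{0,-e_1,-e_2\}$, where the loss is at least $-1/2$. The minimum over the disc is $-1/\sqrt2$, so the regret exceeds $T/5$ although $V_T=C_T=0$.

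**Need.** *A projection-free algorithm for OCO-M should have sublinear regret on every loss sequence whenever $C_T=o(T)$. It should also gain as much as possible from slowly varying losses, smooth or not.*

**Table 1.** Dynamic regret bounds. The last three rows omit logarithmic factors and are tight (Corollary 1). The row marked † uses subgradients outside $\mathcal X$.

| Reference | Losses | Memory | LOO calls per step | Regret |
|---|---|---|---|---|
| Zhao et al. (2023) | Convex | Yes | Uses projections | $\sqrt{T(1+C_T)}$ |
| Wan et al. (2021) | Convex | No | $\tilde O(T)$ | $\sqrt T+T^{2/3}V_T^{1/3}$ |
| Wan et al. (2023) | Convex, smooth | No | 1 | $\sqrt{T(1+V_T)}$ |
| Wang et al. (2023) | Convex | No | $O(\log T)$ on average | $T^{3/4}(1+C_T)^{1/4}$ |
| Zhou et al. (2023) | Convex | Yes | 1, if shared by base-learners | $\sqrt{T(1+V_T+\bar D_T+C_T)}$ |
| Theorem 1 | Convex | Yes | 1 | $mC_T+\sqrt{T(1+V_T+\bar D_T)}$ |
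| Theorem 1 | Convex | Yes | 1 | $T^{3/4}(1+C_T)^{1/4}$ |
| Theorem 1 | Convex | Yes | 1 | $mC_T+T^{3/4}+T^{4/5}V_T^{1/5}$ |
| Theorem 1 † | Convex | Yes | 1 | $mC_T+\sqrt T+T^{2/3}V_T^{1/3}$ |

**Contributions.**

- *Algorithmic Contributions.* Our algorithm, Meta-PD, attains the last four rows of Table 1 simultaneously, without knowing $C_T$, $V_T$, or $\bar D_T$ (Theorem 1). The first three of these rows need no assumption beyond those behind (1). The last two improve on the known bounds even for $m=0$. We also obtain a controller whose regret does not depend on how fast the noise or the costs vary (Theorem 3).
- *Technical Contributions.* We determine the minimax regret as a joint function of $T$, $C_T$, and $V_T$ (Theorem 2 and Corollary 1). It depends on whether subgradients are available outside $\mathcal X$. If they are not, a single time-invariant loss already forces regret $\Omega(T^{3/4})$. We also find the optimal dependence of the path-length bound on the memory and on the oracle budget.

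## 2. Related Work

We discuss OCO without memory, OCO with memory, and online control, in this order.

**OCO without Memory.** With projections, the optimal dynamic regret is $\Theta(\sqrt{T(1+C_T)})$ (Zhang et al., 2018). With one LOO call per step, Hazan and Kale (2012) obtain static regret $O(T^{3/4})$. Wang et al. (2023) extend this rate to moving comparators, using the blocked approximate projections of Garber and Kretzu (2022). Projection-free bounds in terms of $V_T$ are due to Kalhan et al. (2021) and Wan et al. (2021, 2023). Wan et al. (2023) ask whether their results extend to nonsmooth losses. We show that their rate $\sqrt{T(1+V_T)}$ does not, and we find the rates that replace it.

Sinha (2026), Weibel et al. (2026), and Aggarwal (2026) prove that $b$ calls per step force static regret $\Omega(T^{3/4}b^{-1/4})$ in high dimension. The last two cover randomized algorithms. These constructions use changing losses and impose no budget on $V_T$. Offline, $O(\epsilon^{-2})$ calls suffice to minimize a nonsmooth function if infeasible points may be queried (Thekumparampil et al., 2020; Asgari and Neely, 2022).

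**OCO with Memory.** Anava et al. (2015) reduce memory to a switching cost. Zhao et al. (2023) obtain the optimal dynamic regret with projections, and Qiu et al. (2026) treat time-varying memory without constraints. Kumar et al. (2023) give lower bounds in the memory length. To our knowledge, (1) is the only earlier dynamic regret bound for OCO-M with an LOO.

**Online Learning for Control via OCO-M.** Agarwal et al. (2019) reduce control under adversarial noise to OCO-M. Zhao et al. (2023) compete with time-varying policies using projections. Zhou et al. (2023) do so without projections, with a bound of the form (1).

## 3. Problem Formulation

**Problem 1 (OCO-M with an Oracle Budget).** At step $t$, the optimizer plays $x_t\in\mathcal X$ and pays $f_t(x_{t-m},\dots,x_t)$. It then gains access to $f_t$ and may make up to $b\ge1$ calls to an oracle $\mathrm{LOO}(w)\in\arg\min_{x\in\mathcal X}\langle w,x\rangle$. Its goal is to minimize $\mathrm{Regret}_T$.

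**Assumption 1 (Domain).** The set $\mathcal X\subset\mathbb R^d$ is convex and compact, contains $0$, and has Euclidean diameter at most $D$.

**Assumption 2 (Lipschitz Memory).** On $\mathcal X^{m+1}$, we have $|f_t(y_0,\dots,y_m)-f_t(z_0,\dots,z_m)|\le L\sum_i\|y_i-z_i\|$.

**Assumption 3 (Convex Unary Loss).** Each $\tilde f_t$ is convex and has a subgradient $\nabla\tilde f_t(x)$ of norm at most $G$ at every $x\in\mathcal X$.

**Definition 1 (Feedback).** Under *feasible feedback*, the optimizer may query values and subgradients of revealed losses at points of $\mathcal X$. Under *ambient feedback*, Assumption 3 holds on the ball $\mathbb B_D=\{x:\|x\|\le D\}$, and queries are allowed anywhere in this ball. In both cases, $V_T$ is measured on $\mathcal X$ only.

Meta-OFW uses feasible feedback. Ambient feedback is natural when the losses are given by formulas, as in control.

We use the notation

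$$\lambda=m^2L,\qquad h=1+\lambda/G,\qquad P=1+C_T/D,\qquad \nu=V_T/(GD).$$

Note that $P\le T$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants. The symbols $O$, $\Omega$, and $\Theta$ treat $m,L,G,D,b$ as constants, and $\tilde O$ also hides powers of $\log T$.

## 4. Meta-PD Algorithm for OCO-M

We first present a primal-dual subroutine, and then the algorithm built on it.

### 4.1 The Primal-Dual (PD) Subroutine

Algorithm 1 is a variant of the method of Asgari and Neely (2022). The map $\Pi_r$ is the projection onto $\mathbb B_r$, which is just a rescaling.

> **Algorithm 1:** $\mathrm{PD}(\varphi,y,\rho,n)$.
> 1. Set $y^1=y$, $w^1=0$, and $\theta=9G/(2D\sqrt n)$.
> 2. For $l=1,\dots,n$, call $s^l=\mathrm{LOO}(w^l)$ and update
> $$y^{l+1}=\Pi_D\big(y^l-\tfrac\rho n(\nabla\varphi(y^l)-w^l)\big),\qquad w^{l+1}=\Pi_{9G}\big(w^l+\theta(s^l-y^l)\big).$$
> 3. Return $\hat x=\frac1n\sum_{l=1}^n s^l$ and $y^+=y^{n+1}$.

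**Lemma 1 (Guarantee of PD).** *Let $\varphi$ be convex on $\mathbb B_D$ with subgradients of norm at most $G$. Let $y\in\mathbb B_D$ and $\bar y=\frac1n\sum_{l=1}^n y^l$. Then $\hat x\in\mathcal X$, and both $y^+$ and $\bar y$ are within $10\rho G$ of $y$. Moreover, for every $u\in\mathcal X$,*

$$\varphi(\hat x)-\varphi(u)+8G\|\hat x-\bar y\|\le\frac{\|y-u\|^2-\|y^+-u\|^2}{2\rho}+\frac{50\rho G^2}{n}+\frac{18GD}{\sqrt n}.$$

**Remark 1 (Two Uses of PD).** With $y=0$ and $\rho=D\sqrt n/(10G)$, PD minimizes $\varphi$ over $\mathcal X$ to accuracy $28GD/\sqrt n$. With small $\rho$, it imitates one projected gradient step. The surplus term $8G\|\hat x-\bar y\|$ then pays for the movement of the decisions, and hence for the memory.

### 4.2 Meta-PD Algorithm

Meta-PD combines base-learners through Hedge. The geometric pool of base-learners follows Zhang et al. (2018), and charging them for their movement follows Zhao et al. (2023). Define

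$$N=\lceil\log_2T\rceil+1,\qquad k=4N/b,\qquad \bar h=\max\{h,k\}.$$

Let $[z]$ denote the least even integer that is at least $z$, so $[z]\le2z$ for $z\ge1$. There are $2N+1$ base-learners. Each outputs $0$ until its first update takes effect.

- **Path learners $\mathcal P_i$, $0\le i<N$.** Time is cut into blocks $I_1,I_2,\dots$ of length $\tau=[\max\{\bar h,\sqrt{kT/2^i}\}]$. Let $\bar g_j=\frac1\tau\sum_{t\in I_j}g_t$, where $g_t=\nabla\tilde f_t(x_t)$. Set $y_1=0$ and $\rho=\frac DG\sqrt{2^i\tau/T}$. During $I_{j+1}$, the learner computes
$$(\hat x_j,y_{j+1})=\mathrm{PD}\big(\langle\bar g_j,\cdot\rangle,\,y_j,\,\rho,\,\lfloor\tau/k\rfloor\big).$$
It outputs $\hat x_j$ throughout $I_{j+2}$.

- **Variation learners $\mathcal V_i$, $0\le i<N$.** Block $I_j$ has length $\tau_j=\min\{2^{j-1}[\bar h],\tau\}$, where $\tau=[\max\{\bar h,T/2^i\}]$. Let $\varphi_j$ be the first unary loss of $I_j$, and let $n_j=\lfloor\tau_j/k\rfloor$. During $I_j$, the learner runs $\mathrm{PD}(\varphi_j,0,D\sqrt{n_j}/(10G),n_j)$. It outputs the resulting $\hat x$ throughout $I_{j+1}$. Under feasible feedback, these learners stay at $0$.

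- **Frank-Wolfe learner $\mathcal F$.** At odd $t$, it calls $s_t=\mathrm{LOO}(\nabla\tilde f_t(z_t))$ at its current output $z_t$ and sets
$$a_t=\langle\nabla\tilde f_t(z_t),z_t-s_t\rangle,\qquad z_{t+1}=z_t+\frac{a_t}{hGD}(s_t-z_t).$$
At even $t$, it sets $a_t=0$ and $z_{t+1}=z_t$. Wan et al. (2023) use a step size of this kind for smooth losses.

> **Algorithm 2:** Meta-PD.
>
> Set $\eta=1/(6GD\sqrt{hT})$. Give $\mathcal F$ the initial weight $\frac12$. Give each of $\mathcal P_i$ and $\mathcal V_i$ the initial weight $\frac{N+1}{4N(i+1)(i+2)}$. For $t=1,\dots,T$:
> 1. Collect the output $x_t^{\mathcal B}$ of each base-learner $\mathcal B$, and play $x_t=\sum_{\mathcal B}p_t^{\mathcal B}x_t^{\mathcal B}$.
> 2. With $x_0^{\mathcal B}=0$, set $\ell_t^{\mathcal B}=GD+\langle g_t,x_t^{\mathcal B}\rangle+2\lambda\|x_t^{\mathcal B}-x_{t-1}^{\mathcal B}\|$.
> 3. Update the weights by $p_{t+1}^{\mathcal B}\propto p_t^{\mathcal B}\exp(-\eta\ell_t^{\mathcal B})$.
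> 4. If $t$ is odd, give the first of the $b$ oracle calls to $\mathcal F$. Offer the other calls to the remaining $2N$ learners in a cyclic order that continues across steps.

**Remark 2 (Cost per Step).** A block of even length $\tau$ contains at least $b\tau/2$ cyclically assigned calls. Each path or variation learner is therefore offered at least $\lfloor\tau/k\rfloor$ of them, and every run of PD ends in time. Meta-PD uses at most $b$ LOO calls and $b+1$ subgradients in each step.

## 5. Dynamic Regret Guarantees of Meta-PD

**Theorem 1 (Dynamic Regret of Meta-PD).** *Let Assumptions 1–3 hold, and let $T\ge h$. Under feasible feedback, for every loss sequence and every $(v_1,\dots,v_T)\in\mathcal X^T$,*

$$\mathrm{Regret}_T\lesssim\lambda DP+GD\min\{R_1,R_2,R_3\},$$

*where*

$$\begin{aligned}
R_1&=\sqrt{hT(1+\nu)}+\sqrt{T\bar D_T}/G,\\
R_2&=T^{3/4}(kP)^{1/4}+\sqrt{hTP},\\
R_3&=T^{3/4}k^{1/4}+T^{4/5}(k\nu)^{1/5}+\sqrt{hT}+T^{2/3}(h\nu)^{1/3}.
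\end{aligned}$$

*Under ambient feedback, the minimum also includes*

$$R_4=\sqrt{\bar hT}+T^{2/3}(\bar h\nu)^{1/3}.$$

Taking $b=1$ gives the bounds in Table 1. Taking $b=N$ removes all logarithmic factors.

**Remark 3 (Comparison with Meta-OFW).** Since $C_T\le\sqrt{DTC_T}$, the term $R_1$ alone gives a bound of the form (1). Each algorithm measures $\bar D_T$ on its own trajectories, so the two values can differ, although they agree for linear losses. The terms $R_2,R_3,R_4$ involve no trajectory. On the example of Section 1, they replace linear regret by $\tilde O(T^{3/4})$ under feasible feedback and by $\tilde O(\sqrt T)$ under ambient feedback.

We next show that these rates are optimal. Call a possibly randomized optimizer *admissible* if its only access to $\mathcal X$ is that of Problem 1 and, on every instance, its decisions lie in $\mathcal X$ almost surely. Under feasible feedback, its query points must also lie in $\mathcal X$ almost surely. We place no limit on its computation or on its finite number of loss queries.

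Let $\mathcal R(C,V)$ be the minimax expected regret of admissible optimizers. The worst case ranges over all dimensions, all instances fixed in advance with $V_T\le V$, and all comparators with $C_T\le C$. For the rest of this section, assume $L\ge G$ and $0\le C\le D(T-1)$, and write $P=1+C/D$ and $\nu=V/(GD)$.

**Theorem 2 (Lower Bound from the Oracle Budget).** *We have*

$$\mathcal R(C,V)\gtrsim GD\min\big\{T/\sqrt b,\ T^{3/4}(P/b)^{1/4},\ \Psi\big\},$$

*where*

$$\Psi=\begin{cases}T^{3/4}b^{-1/4}+T^{4/5}(\nu/b)^{1/5}&\text{under feasible feedback,}\\ \sqrt{T/b}+T^{2/3}(\nu/b)^{1/3}&\text{under ambient feedback.}\end{cases}$$

*The second bound holds even if each loss is revealed as a function on all of $\mathbb R^d$.*

The next result holds even when $\mathcal X$ is known. Part (a) adapts blocking arguments of Zhao et al. (2023) and Kumar et al. (2023).

**Proposition 1 (Lower Bounds from Memory).** *Under either feedback:*

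*(a) If $T\ge2^{13}hP$, then $\mathcal R(C,\infty)\gtrsim GD\sqrt{hTP}$.*

*(b) If $m\ge1$, then $\mathcal R(C,0)\ge LC/4$.*

**Corollary 1 (Minimax Dynamic Regret).** *For $T\ge h$,*

$$\mathcal R(C,V)=\begin{cases}\Theta\big(mC+\min\{T^{3/4}(1+C)^{1/4},\ T^{3/4}+T^{4/5}V^{1/5}\}\big)&\text{under feasible feedback,}\\[2pt] \Theta\big(mC+\min\{T^{3/4}(1+C)^{1/4},\ \sqrt T+T^{2/3}V^{1/3}\}\big)&\text{under ambient feedback.}\end{cases}$$

*If $T\ge2^{13}hP$, then under either feedback,*

$$\mathcal R(C,\infty)\asymp GD\big(T^{3/4}(P/b)^{1/4}+\sqrt{hTP}\big).\tag{2}$$

In particular, no algorithm with a constant number of calls per step satisfies (1) with $\bar D_T$ deleted. By (2), the costs of the oracle and of the memory add. Memory therefore does not affect the rate while $h\le\sqrt{T/(bP)}$.

**Remark 4 (Offline Consequence).** With $C=V=0$ and feasible feedback, the proof of Theorem 2 uses a single convex function. With probability at least $3/4$, every feasible point produced within $T$ calls is $\Omega(T^{-1/4})$-suboptimal. Nonsmooth minimization in high dimension thus needs $\Omega(\epsilon^{-4})$ LOO calls if only feasible points are queried. By Remark 1, $O(\epsilon^{-2})$ calls suffice otherwise.

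## 6. Application to Non-Stochastic Control

In this section, $x_t$, $u_t$, and $w_t$ denote the state, input, and noise of the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0.$$

The cost $c_t(x_t,u_t)$ is paid, and $c_t$ is revealed, after $u_t$ is chosen.

**Assumption 4 (System and Costs).** The matrices $A_t,B_t$ and gains $K_t$ are known, and there are constants $\kappa\ge1$, $\gamma\in(0,1)$, $W$, and $G_c$ such that:

- $\|B_t\|\le\kappa$, $\|K_t\|\le\kappa$, and $\|w_t\|\le W$;
- every product of $j$ consecutive closed-loop matrices $A_t-B_tK_t$ has operator norm at most $\kappa(1-\gamma)^j$;
- each $c_t$ is convex, with subgradients at $(x,u)$ of norm at most $G_c(1+\|(x,u)\|)$.

A *disturbance-action policy* (Agarwal et al., 2019) applies

$$u_t=-K_tx_t+\sum_{i=1}^HM_t^{[i]}w_{t-i},$$

where $w_s=0$ for $s\le0$. The parameter $M_t$ lies in a set $\mathcal M$ that satisfies Assumption 1 in the Frobenius norm. Our controller chooses $M_t$ by running Meta-PD on the truncated costs defined in Appendix D.

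**Theorem 3 (Dynamic Policy Regret).** *Under Assumption 4, the controller makes at most one LOO call over $\mathcal M$ per step. Let $M_1^*,\dots,M_T^*\in\mathcal M$ have path length $C_T$, and let $(x_t^*,u_t^*)$ be their trajectory under the same noise. Then*

$$\sum_{t=1}^Tc_t(x_t,u_t)-\sum_{t=1}^Tc_t(x_t^*,u_t^*)\le\tilde O\big(T^{3/4}(1+C_T)^{1/4}\big).$$

*The hidden factor is polynomial in $\kappa,1/\gamma,W,G_c,H,D$, and $\log T$.*

**Remark 5 (Persistent Noise).** The truncated costs depend on the recent noise, so their variation can be linear in $T$ even for a fixed quadratic cost. The control bound of Zhou et al. (2023) is then vacuous. Theorem 3 remains sublinear whenever $C_T\le T^{1-\alpha}$ for a fixed $\alpha>0$.

## 7. Conclusion

We determined the minimax dynamic regret of OCO-M with a linear optimization oracle under two feedback models (Corollary 1). Meta-PD attains it up to logarithmic factors, with one call per step and no knowledge of the environment's variation (Theorem 1). We do not know whether those factors are a necessary price of adaptation. Theorem 2 needs the dimension to grow with $T$, so it does not exclude faster dimension-dependent rates such as those of Hazan and Minasyan (2020).

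## A. Analysis of the PD Subroutine

*Proof of Lemma 1.* The point $\hat x$ is an average of points of $\mathcal X$. Each primal step has length at most $10\rho G/n$, which gives the two distance bounds.

Suppose $z'$ is the projection of $z-\alpha g$ onto a convex set containing $u$. Then

$$\langle g,z-u\rangle\le\frac{\|z-u\|^2-\|z'-u\|^2}{2\alpha}+\frac\alpha2\|g\|^2.$$

Apply this to both updates, using $\|\nabla\varphi(y^l)-w^l\|\le10G$ and $\|s^l-y^l\|\le2D$. For $u\in\mathcal X$ and $\|w\|\le9G$, we get

$$\frac1n\sum_l\langle\nabla\varphi(y^l)-w^l,y^l-u\rangle\le\frac{\|y-u\|^2-\|y^+-u\|^2}{2\rho}+\frac{50\rho G^2}n,$$

$$\frac1n\sum_l\langle w-w^l,s^l-y^l\rangle\le\frac{81G^2}{2\theta n}+2\theta D^2=\frac{18GD}{\sqrt n}.$$

The oracle gives a third inequality, $\frac1n\sum_l\langle w^l,s^l-u\rangle\le0$.

When the three are added, the terms in $w^l$ cancel. The left side becomes

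$$\frac1n\sum_l\langle\nabla\varphi(y^l),y^l-u\rangle+\langle w,\hat x-\bar y\rangle.$$

By convexity, and for the best choice of $w$, this is at least $\varphi(\bar y)-\varphi(u)+9G\|\hat x-\bar y\|$. Finally, $\varphi(\bar y)\ge\varphi(\hat x)-G\|\hat x-\bar y\|$. ∎

## B. Dynamic Regret Analysis of Meta-PD

### B.1 Preliminaries

For a sequence $z$, let $\mathrm{len}(z)=\sum_{t=2}^T\|z_t-z_{t-1}\|$. Let $\delta_t=\sup_{\mathcal X}|\tilde f_t-\tilde f_{t-1}|$, with $\delta_1=0$. For $x\in\mathcal X$, let $\mathrm{err}_t(x)=\tilde f_t(x)-\min_{\mathcal X}\tilde f_t$. Then, for $s\le t$,

$$0\le\mathrm{err}_t(x)\le GD,\qquad \mathrm{err}_t(x)\le\mathrm{err}_s(x)+2\sum_{r=s+1}^t\delta_r.\tag{3}$$

Let $z$ be a sequence in $\mathcal X$ with $z_t=0$ for $t\le0$. Assumption 2 gives $|f_t(z_{t-m},\dots,z_t)-\tilde f_t(z_t)|\le mL\sum_{i=1}^m\|z_{t-i+1}-z_{t-i}\|$. Summing over $t$, as in Anava et al. (2015),

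$$\sum_t|f_t(z_{t-m},\dots,z_t)-\tilde f_t(z_t)|\le\lambda\big(\|z_1\|+\mathrm{len}(z)\big).\tag{4}$$

Since $x_1=0$, it follows that

$$\mathrm{Regret}_T\le U(v)+\lambda DP,\qquad\text{where}\quad U(u)=\sum_t\big(\tilde f_t(x_t)-\tilde f_t(u_t)\big)+\lambda\,\mathrm{len}(x).\tag{5}$$

### B.2 The Meta-Learner

**Lemma 2.** *Let a base-learner have outputs $z_t$ and initial weight $\pi$. Set $\mu=GD\sqrt{hT}\,(1+6\ln(1/\pi))$. For every $u\in\mathcal X^T$,*

$$U(u)\le\min\Big\{\sum_t\langle g_t,z_t-u_t\rangle,\ \sum_t\mathrm{err}_t(z_t)\Big\}+2\lambda\,\mathrm{len}(z)+\mu.$$

*Moreover, $\mu\lesssim GD\sqrt{hT}$ for $\mathcal F$, and $\mu\lesssim GD\sqrt{2^ihT}$ for $\mathcal P_i$ and $\mathcal V_i$.*

*Proof.* Define

$$\bar\ell_t=\sum_{\mathcal B}p_t^{\mathcal B}\ell_t^{\mathcal B},\qquad \Lambda=\sum_t\bar\ell_t,\qquad A=\sum_t\sum_{\mathcal B}p_t^{\mathcal B}\|x_t^{\mathcal B}-x_{t-1}^{\mathcal B}\|.$$

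Then $0\le\ell_t^{\mathcal B}\le2hGD$ and $\Lambda\le2GDT+2\lambda A$.

Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$,

$$\ln\sum_{\mathcal B}p_t^{\mathcal B}e^{-\eta\ell_t^{\mathcal B}}\le-\eta\bar\ell_t+\eta^2hGD\,\bar\ell_t.$$

The sum of the left sides over $t$ is at least $\ln\pi$ minus $\eta$ times the total surrogate loss of the given learner. Rearranging,

$$\sum_t\langle g_t,x_t-z_t\rangle+2\lambda A-2\lambda\,\mathrm{len}(z)\le\frac{\ln(1/\pi)}\eta+\eta hGD\Lambda.\tag{6}$$

The surrogate losses are nonnegative, so $p_{t+1}^{\mathcal B}\ge p_t^{\mathcal B}(1-\eta\ell_t^{\mathcal B})$. Hence $\|p_{t+1}-p_t\|_1\le2\eta\bar\ell_t$. By the triangle inequality and $\lambda\le hG$,

$$\lambda\,\mathrm{len}(x)\le\lambda A+\lambda D\sum_t\|p_{t+1}-p_t\|_1\le\lambda A+2\eta hGD\Lambda.\tag{7}$$

Because $6\eta hGD=\sqrt{h/T}\le1$, we have $3\eta hGD\Lambda\le GD\sqrt{hT}+\lambda A$. Adding (6) and (7) therefore gives

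$$\sum_t\langle g_t,x_t-z_t\rangle+\lambda\,\mathrm{len}(x)\le2\lambda\,\mathrm{len}(z)+\mu.$$

By convexity, $\tilde f_t(x_t)-\tilde f_t(u_t)-\langle g_t,x_t-z_t\rangle$ is at most $\langle g_t,z_t-u_t\rangle$, and also at most $\mathrm{err}_t(z_t)$. This proves the first claim. The second follows from $\ln(4(i+1)(i+2))\lesssim2^{i/2}$. ∎

### B.3 The Path Learners

Let $\Phi(Q)=T^{3/4}(kQ)^{1/4}+\sqrt{hTQ}$.

**Lemma 3.** *Let $1\le Q\le T$ and $i=\lceil\log_2Q\rceil$, and let $z_t$ be the outputs of $\mathcal P_i$. If $u\in\mathcal X^T$ satisfies $1+\mathrm{len}(u)/D\le Q$, then*

$$Z:=\sum_t\langle g_t,z_t-u_t\rangle+2\lambda\,\mathrm{len}(z)\lesssim GD\,\Phi(Q).$$

*Proof.* The learner moves at most $T/\tau$ times, and $\lambda\le\tau G$. Hence $Z\le3GDT$, and we may assume $kQ\le T$ and $hQ\le T$. Then

$$\sqrt{kT/(2Q)}\le\tau\le2\max\{h,\sqrt{kT/Q}\}\le2T/Q.\tag{8}$$

Let $J=\lceil T/\tau\rceil$, so $J\tau\le3T$. Let $n=\lfloor\tau/k\rfloor\ge\tau/(2k)$. Put $g_t=0$ for $t>T$. Define $\hat x_j$ and $y_{j+1}$ by the learner's recursion for all $j\le J$, including the last two, which are never used in play. Set $\hat x_{-1}=\hat x_0=y_0=0$.

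Let $d_j=\|\hat x_j-y_j\|$. Lemma 1 gives $\|y_j-y_{j-1}\|\le10\rho G$, so

$$\Sigma:=\sum_{j=1}^J\|\hat x_j-\hat x_{j-1}\|\le2\sum_{j=1}^Jd_j+10\rho GJ.$$

Let $\hat u_j$ be the first comparator of block $j$. Replacing each $u_t$ by the $\hat u_j$ of its block costs at most $\tau G\,\mathrm{len}(u)$ in total. Replacing the output $\hat x_{j-2}$ of block $j$ by $\hat x_j$ costs at most $2\tau G\Sigma$ in total. Also, $2\lambda\,\mathrm{len}(z)\le2\tau G\Sigma$. Hence

$$Z\le\tau\sum_{j=1}^J\big(\langle\bar g_j,\hat x_j-\hat u_j\rangle+8Gd_j\big)+40\rho G^2J\tau+\tau GDQ.$$

In the $j$th run of PD, $d_j\le\|\hat x_j-\bar y\|+10\rho G$. So Lemma 1 bounds the $j$th summand by

$$\frac{\|y_j-\hat u_j\|^2-\|y_{j+1}-\hat u_j\|^2}{2\rho}+130\rho G^2+\frac{18GD}{\sqrt n}.$$

We have $\|y_j-\hat u_j\|^2-\|y_j-\hat u_{j-1}\|^2\le4D\|\hat u_j-\hat u_{j-1}\|$. The numerators therefore sum to at most $D^2+4D\,\mathrm{len}(u)\le4D^2Q$. Using $\tau Q\le2T$,

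$$Z\lesssim\frac{\tau D^2Q}\rho+\rho G^2T+GDT\sqrt{k/\tau}+\tau GDQ\lesssim GD\big(\sqrt{\tau TQ}+T\sqrt{k/\tau}\big).$$

By (8), the right side is $\lesssim GD\,\Phi(Q)$. ∎

### B.4 The Variation Learners

**Lemma 4.** *Under ambient feedback, let $z_t$ be the outputs of $\mathcal V_i$, and let $Z=\sum_t\mathrm{err}_t(z_t)+2\lambda\,\mathrm{len}(z)$. Then $Z\le3GDT$ and*

$$Z\lesssim GD\big(\sqrt{2^i\bar hT}+(\bar h+T/2^i)\nu\big).$$

*Proof.* The first bound holds because the learner moves at most $T/h$ times.

The first block contributes at most $GD\min\{2\bar h,T\}\le GD\sqrt{2\bar hT}$. Now let $I_j$ be a block other than the last. We have $|I_{j+1}|\le\min\{2\tau_j,\tau\}$ and $n_j\ge\tau_j/(2k)$. By Remark 1 and (3),

$$\sum_{t\in I_{j+1}}\mathrm{err}_t(z_t)\le56\,GD\sqrt{2k\tau_j}+2\tau\sum_{r\in I_j\cup I_{j+1}}\delta_r.$$

The move at the end of $I_j$ contributes at most $2\lambda D\le2GD\sqrt{\bar h\tau_j}$.

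Among these blocks, the lengths below $\tau$ double each time and are at most $T$. At most $T/\tau$ of the blocks have length $\tau$. Thus

$$\sum_j\sqrt{\tau_j}\le4\sqrt T+T/\sqrt\tau\le5\sqrt{2^iT}.$$

The variation terms sum to at most $4\tau V_T$, and $\tau\le2(\bar h+T/2^i)$. ∎

### B.5 The Frank-Wolfe Learner

**Lemma 5.** *The outputs $z_t$ of $\mathcal F$ lie in $\mathcal X$ and satisfy $\sum_t\mathrm{err}_t(z_t)+2\lambda\,\mathrm{len}(z)\lesssim GD\,R_1$.*

*Proof.* Since $0\le a_t\le GD$, each update is a convex combination. Write $E_t=\mathrm{err}_t(z_t)$ and $\nabla_t=\nabla\tilde f_t(z_t)$. As in Zhou et al. (2023), apply convexity at the new iterate. Together with (3), this gives

$$\begin{aligned}E_{t+1}-E_t-2\delta_{t+1}&\le\langle\nabla_{t+1},z_{t+1}-z_t\rangle\\&\le\frac{a_tD\|\nabla_{t+1}-\nabla_t\|-a_t^2}{hGD}\le\frac{D^2\|\nabla_{t+1}-\nabla_t\|^2-a_t^2}{2hGD}.\end{aligned}$$

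Summing over $t<T$,

$$\sum_{t<T}a_t^2\le2hGD(GD+2V_T)+D^2\bar D_T.\tag{9}$$

Both $G\|z_{t+1}-z_t\|$ and $\lambda\|z_{t+1}-z_t\|$ are at most $a_t$. For odd $t$, convexity gives $E_t\le a_t$. For even $t$, (3) gives

$$E_t\le2a_{t-1}+\min\{2\delta_t,GD\}\le2a_{t-1}+\sqrt{2GD\delta_t}.$$

The quantity in the lemma is therefore at most $GD+5\sum_{t<T}a_t+\sqrt{2GDTV_T}$. The Cauchy–Schwarz inequality and (9) complete the proof. ∎

### B.6 Proof of Theorem 1

By (5), it suffices to bound $U(v)$.

**Bound $R_1$.** Combine Lemmas 2 and 5.

**Bound $R_2$.** Lemmas 2 and 3 give

$$U(u)\lesssim GD\,\Phi(Q)\qquad\text{whenever }Q\ge1+\mathrm{len}(u)/D.\tag{10}$$

For $Q>T$, this follows from the case $Q=T$, since $\Phi$ is increasing. Take $u=v$ and $Q=P$.

**Bound $R_3$.** We use piecewise constant comparators, as in Besbes et al. (2015). For an integer $Q\ge1$, cut time into at most $Q$ intervals of length at most $\lceil T/Q\rceil$. On each interval, let $u_t$ minimize the interval's first unary loss. Then $1+\mathrm{len}(u)/D\le Q$, and (3) gives

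$$\sum_t\mathrm{err}_t(u_t)\le2(\lceil T/Q\rceil-1)V_T\le2TV_T/Q.$$

By (10),

$$U(v)\le U(u)+\sum_t\mathrm{err}_t(u_t)\lesssim GD\big(\Phi(Q)+T\nu/Q\big).$$

Take $Q=\max\{1,\lceil Q_*\rceil\}$, where $Q_*=\min\{(T\nu^4/k)^{1/5},(T\nu^2/h)^{1/3}\}$. Then $\Phi(Q)\le\Phi(1)+\Phi(Q_*)$. Both $\Phi(Q_*)$ and $T\nu/Q$ are at most $T^{4/5}(k\nu)^{1/5}+T^{2/3}(h\nu)^{1/3}$.

**Bound $R_4$.** Combine Lemmas 2 and 4. If $\bar h\nu>T$, take $i=0$ and use $Z\le3GDT$. Otherwise, $(T\nu^2/\bar h)^{1/3}\le T$, so there is a least $i\in\{0,\dots,N-1\}$ with $2^i\ge(T\nu^2/\bar h)^{1/3}$. For this $i$, each of $\sqrt{2^i\bar hT}$, $T\nu/2^i$, and $\bar h\nu$ is $\lesssim R_4$. ∎

## C. Lower Bounds on the Dynamic Regret

### C.1 Proof of Theorem 2

The proof borrows several ideas. Vertices that share a prefix and have one private coordinate, and the coupling with an idealized run, appear in Weibel et al. (2026). The hull argument in Step 4 is that of Aggarwal (2026). That paper also uses phases that each cost many calls, building on the sparsity argument of Lan (2013). Maxima of slightly shifted functions go back to Nemirovski and Yudin (1983).

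The new ingredient is the family of losses in Step 3. Each loss varies little over the whole domain, and it stays nearly constant until many vertices have been found. The first property keeps $V_T$ small. The second lets each loss hide the later ones inside a single fixed function.

**Step 1: Parameters.** By scaling, assume $D=4$ and $G=1$. With the convention $1/0=\infty$, define

$$q_\nu=\begin{cases}\min\{\sqrt{bT},(bT/\nu)^{2/5}\}&\text{under feasible feedback,}\\ \min\{bT,(bT/\nu)^{2/3}\}&\text{under ambient feedback.}\end{cases}$$

Let

$$q_*=\max\Big\{b,\sqrt{bT/\lfloor P\rfloor},q_\nu\Big\},\qquad \tau=\lceil q_*/b\rceil,\qquad q=b\tau\in[q_*,2q_*].$$

Up to a constant, $T/\sqrt{q_*}$ is the minimum in the theorem. It therefore suffices to force expected regret $T/(8\sqrt q)$.

Cut time into $J=\lceil bT/q\rceil$ blocks of $\tau$ steps, the last possibly shorter. Each block contains at most $q$ oracle calls. Group the indices $1,\dots,J$ into consecutive *chains* of $q$ indices, the last possibly shorter. The number of chains is $K=\lceil bT/q^2\rceil\le\lfloor P\rfloor$.

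Set $\epsilon=1/(2\sqrt q)$ and $\zeta=\sqrt{q/d}$. Take $d>2qJ$ so large that

$$(3J+1)\zeta\le\frac\epsilon2,\qquad bT\cdot qJ\sqrt d\cdot\frac{2qJ}{d-2qJ}\le\frac14.\tag{11}$$

**Step 2: The domain.** Draw disjoint sets $S_1,\dots,S_J\subset\{1,\dots,d\}$, each of size $2q$, uniformly at random. Let $c_j=\frac1{2q}\sum_{i\in S_j}e_i$. Let $p_j$ be the sum of $c_l$ over the indices $l<j$ in the chain of $j$. Define

$$A_0=\{0\},\qquad A_j=\{p_j+e_i:i\in S_j\}\quad(1\le j\le J),$$

$$W_j=A_j+\frac{J-j}{J\sqrt d}\{-1,1\}^d\quad(0\le j\le J),\qquad \mathcal X=\mathrm{conv}\bigcup_{j=0}^JW_j.$$

We call $W_j$ *level* $j$. The oracle returns a minimizer in $\bigcup_jW_j$. It prefers the lowest level and breaks remaining ties lexicographically.

Points of the sets $A_j$ are nonnegative and have squared norm at most $3/2$. Hence $\mathcal X$ has diameter at most $\sqrt3+2\le4$. It also contains $0$.

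The comparator in block $j$ is the sum of $c_l$ over the whole chain of $j$. It is the average of $A_l$ for the last index $l$ of that chain, so it lies in $\mathcal X$. Comparators of different chains have disjoint supports and squared norm at most $1/2$. Thus $C_T\le K-1\le C$.

**Step 3: The losses.** Define

$$F_j(x)=\max_{S\subset S_j,\ |S|=q}\ \frac1{\sqrt q}\sum_{i\in S}\Big(\frac1{2q}-x^{(i)}\Big)-3j\zeta.$$

This function is convex and $1$-Lipschitz on $\mathbb R^d$. The loss in block $j$ depends only on the current decision:

- under ambient feedback, it is $F_j$;
- under feasible feedback, it is the maximum of $F_l$ over the chain of $j$.

Subgradients come from the first active affine piece, ordered by index $l$ and then lexicographically by $S$. Assumption 2 holds because $L\ge G$. The comparator's loss is at most $0$, since its coordinates equal $1/(2q)$ on every $S_l$ of its chain.

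On $\mathcal X$, we have $x^{(i)}\ge-1/\sqrt d$ and $\sum_{i\in S_j}x^{(i)}\le1+2q/\sqrt d$. The first fact bounds every affine piece from above. The second bounds the average of the pieces from below. Together they give

$$-\zeta\le F_j(x)+3j\zeta\le\epsilon+\zeta\qquad(x\in\mathcal X).\tag{12}$$

By (11), all losses take values in $[-\epsilon/2,\epsilon]$ on $\mathcal X$. Each change of loss thus adds at most $1/\sqrt q$ to $V_T$.

- Under ambient feedback, there are $J-1$ changes. Either $q\ge bT$ and there are none, or $V_T\le bT/q^{3/2}\le\nu$.
- Under feasible feedback, there are $K-1$ changes. Either $q\ge\sqrt{bT}$ and there are none, or $V_T\le bT/q^{5/2}\le\nu$.

In both cases, $V_T\le V$.

Call $x\in\mathcal X$ *$j$-deficient* if $x^{(i)}\le1/\sqrt d$ for at least $q$ indices $i\in S_j$. Such a point has $F_j(x)+3j\zeta\ge\epsilon-\zeta$. By (11) and (12), it satisfies

$$F_j(x)\ge\epsilon/2,\qquad F_j(x)>F_l(x)\quad\text{for all }l>j.\tag{13}$$

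**Step 4: The optimizer stays in the known hull.** Fix $S_1,\dots,S_J$. We claim that, almost surely, every decision lies in the convex hull of $0$ and the earlier oracle replies. Under feasible feedback, the same holds for every query point.

For each $Y\subset\bigcup_jW_j$, consider the instance with domain $\mathrm{conv}(Y\cup\{0\})$ and the same losses. Its oracle gives the original reply whenever that reply is in $Y$. Otherwise, it gives the lexicographically first minimizer in $Y\cup\{0\}$. This instance satisfies all the assumptions and has $V_T\le V$.

There are finitely many sets $Y$. So for almost every random seed, the optimizer is feasible on all these instances at once. Fix such a seed and any moment of the original run, and let $Y$ be the set of replies received so far. Up to that moment, the run on the instance for $Y$ is identical to the original run. The claim follows.

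**Step 5: The oracle does not skip levels.** Call coordinate $i$ *heavy* for a query $w$ if $|w^{(i)}|>\|w\|_1/(qJ\sqrt d)$. A query has at most $qJ\sqrt d$ heavy coordinates. We claim that if none of them lies in $\bigcup_{l>j}S_l$, then the reply has level at most $j$.

Let $l>j$ and $a\in A_l$. Write $a=a'+a''$, where $a'$ is the restriction of $a$ to $S_1\cup\dots\cup S_j$. Then $a'$ is either $0$ or $p_j+c_j\in\mathrm{conv}A_j$. Also $\|a''\|_1\le q$, so $|\langle w,a''\rangle|\le\|w\|_1/(J\sqrt d)$. Hence

$$\langle w,a\rangle-\frac{J-l}{J\sqrt d}\|w\|_1\ \ge\ \langle w,a'\rangle-\frac{J-j}{J\sqrt d}\|w\|_1\ \ge\ \min_{x\in W_0\cup W_j}\langle w,x\rangle.$$

The minimum of the left side over $a\in A_l$ is $\min_{x\in W_l}\langle w,x\rangle$. Since the oracle prefers low levels, the claim follows.

**Step 6: Coupling.** Define an *ideal run* of the optimizer with the same seed. During block $j$, it is answered as if $W_l$ and $F_l$ had been deleted for all $l>j$. We stop it if it tries to exceed the oracle budget.

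The ideal run's oracle queries in block $j$ depend only on the seed and on $S_1,\dots,S_j$. Given these, each coordinate lies in $\bigcup_{l>j}S_l$ with probability at most $2qJ/(d-2qJ)$. Let $\mathcal E$ be the event that, for every $j$, no ideal oracle query in block $j$ has a heavy coordinate in $\bigcup_{l>j}S_l$. A union bound and (11) give $\Pr(\mathcal E)\ge3/4$.

On $\mathcal E$, the real and ideal runs coincide almost surely. To see this, suppose they agree up to some moment in block $j$, and consider the next operation.

- If it is an oracle call, the replies agree by Step 5.
- Under ambient feedback, the revealed losses $F_1,\dots,F_j$ are the same in both runs.
- Suppose it is a decision, or a loss query under feasible feedback. All replies so far have level at most $j$, and at most $q$ of them have level $j$. So there are $q$ coordinates in $S_j$ on which every reply is at most $1/\sqrt d$. By Step 4, the point is $j$-deficient. By (13), no $F_l$ with $l>j$ is active there, so a query receives the same answer in both runs.

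Thus, on $\mathcal E$, every decision in block $j$ is $j$-deficient and has loss at least $\epsilon/2$. Outside $\mathcal E$, every decision has loss at least $-\epsilon/2$. The expected regret is therefore at least $T\epsilon/4=T/(8\sqrt q)$. Some fixed choice of $S_1,\dots,S_J$ achieves at least this average. ∎

### C.2 Proof of Proposition 1

Let $\mathcal X=[-D/2,D/2]$. In both parts we draw a random instance, and averaging then yields a fixed one.

**(a)** Suppose first that $m\ge1$. Set $r=\lceil m/2\rceil$, $s=\lfloor Lr/G\rfloor\ge1$, and $\tau=rs$. Then $h/16\le\lambda/(8G)\le\tau\le h$.

Form $K=\lfloor P\rfloor$ groups, each consisting of $n=\lfloor T/(K\tau)\rfloor\ge2^{13}$ blocks of length $\tau$. The remaining steps have loss zero. In each block, draw an independent uniform sign $\sigma$ and use the losses

$$f_t=\frac G2\big(\sigma\bar x_t+s|\bar x_t-\bar x_{t-r}|\big),\qquad \bar x_t=\frac1r\sum_{i=0}^{r-1}x_{t-i}.$$

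These have memory $2r-1\le m$ and coordinate-wise Lipschitz constant at most $Gs/r\le L$. Their unary loss is $G\sigma x/2$.

Each residue class modulo $r$ has $s$ steps in the block. Let $t'$ be the last step of the class before the block. For each of the $s$ steps, $|\bar x_t-\bar x_{t'}|$ is at most the sum of the class's $s$ increments. The class's total loss is therefore at least $Gs\sigma\bar x_{t'}/2$, which has mean zero. So the optimizer's expected loss is nonnegative.

In each group, let the comparator be $-D/2$ times the sign of the sum of the group's signs. Keep it fixed after the last group. Its path length is at most $(K-1)D\le C$. By Khintchine's inequality, its expected unary loss is at most $-GDK\tau\sqrt{n/32}$. By (4), memory adds at most $\lambda DK\le8GDK\tau$. Since $\sqrt{n/32}\ge16$, the expected regret is

$$\gtrsim GDK\tau\sqrt n\gtrsim GD\sqrt{hTP}.$$

For $m=0$, the same calculation applies with $\tau=1$ and $f_t=G\sigma x_t/2$.

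**(b)** Let $f_t=L\sigma_t(x_t-x_{t-1})$ for odd $t$, with independent uniform signs $\sigma_t$. Let $f_t=0$ for even $t$. All unary losses vanish, so $V_T=0$. The optimizer's expected loss is zero.

Take $v_t=-\sigma_tC/(2T)$ for odd $t$ and $v_t=0$ for even $t$. This sequence is feasible, has path length at most $C$, and has total loss at most $-LC/4$. ∎

### C.3 Proof of Corollary 1

**Upper bounds.** The proofs of $R_2,R_3,R_4$ use $P$ and $\nu$ only as upper bounds. Each relies on one base-learner, whose index is determined by those bounds. When $C$ and $V$ are given, we may therefore share the cyclic calls between just one path learner and one variation learner, and leave the other path and variation learners at $0$. The proofs then hold with $k=4/b$.

This gives the stated upper bounds, after two simplifications. First, $T^{2/3}\nu^{1/3}\le T^{4/5}\nu^{1/5}$ when $\nu\le T$, while for $\nu>T$ the bound $R_2=O(T)$ suffices. Second, $\lambda DP\le GD\sqrt{hTP}$ when $hP\le T$.

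**Lower bounds.** For the first claim, combine Theorem 2 with Proposition 1(b). For fixed $b$, the term $T/\sqrt b$ can be dropped because $P\le T$.

For (2), combine Proposition 1(a) with Theorem 2 as $\nu\to\infty$. If $bP\le T$, then $T^{3/4}(P/b)^{1/4}\le T/\sqrt b$, so Theorem 2 supplies the first term of (2). If $bP>T$, that term is at most $\sqrt{TP}$, which Proposition 1(a) covers. ∎

## D. Dynamic Regret Analysis of Non-Stochastic Control

*Proof of Theorem 3.* Unrolling the dynamics gives

$$x_t=\sum_{s=1}^{t-1}\Gamma_{t,s}\Big(w_s+B_s\sum_{i=1}^HM_s^{[i]}w_{s-i}\Big).$$

Here $\Gamma_{t,s}$ is the product of the closed-loop matrices of steps $s+1,\dots,t-1$, so $\|\Gamma_{t,s}\|\le\kappa(1-\gamma)^{t-1-s}$. Also, $\|\sum_iM^{[i]}w_{s-i}\|\le\sqrt HW\|M\|_{\mathrm F}$.

Hence $(x_t,u_t)$ is affine in $(M_1,\dots,M_t)$. Whenever all $\|M_s\|_{\mathrm F}\le D$, its norm is bounded by a polynomial in $\kappa,1/\gamma,W,H,D$. On this region, the cost at step $t$ is therefore jointly convex in the parameters and $L(1-\gamma)^{\max\{j-1,0\}}$-Lipschitz in $M_{t-j}$. The constant $L$ is polynomial in the same quantities and $G_c$.

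Let $m=\lceil\gamma^{-1}\ln T\rceil$. Define the *truncated cost* $f_t(M_{t-m},\dots,M_t)$ as the cost at step $t$ when all earlier parameters are replaced by $0$. The controller can compute $f_t$ once $c_t$ is revealed, because the observed states determine the past noise. For any parameter sequence in $\mathcal M$, truncation changes the cost of each step by at most

$$LD(1-\gamma)^m/\gamma\le LD/(\gamma T).$$

The policy regret thus exceeds the regret on the truncated costs by at most $2LD/\gamma$.

The truncated costs satisfy Assumptions 2 and 3 with $G=(m+1)L$, so $h\le m+1$. If $T<h$, the claim is trivial, since the regret of each step is polynomially bounded. Otherwise, apply Theorem 1 with $b=1$ and the bound $R_2$. Since $P\le T$, both $P$ and $\sqrt{TP}$ are at most $T^{3/4}P^{1/4}$, which proves the theorem. ∎
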